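# A Short Proof that 2-Stage Stochastic MILPs Are Polynomial for Fixed Block Dimensions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Brand, Koutecký, Lassota and Ordyniak showed that 2-stage stochastic mixed-integer linear programs with fractional bounds and right-hand sides can be solved in time $g(r,s,\|E\|_\infty)\,n^r$. Their proof combines the Steinitz lemma, a packing lemma, a strengthened lemma of Klein, an algorithm for the pure integer case, and an analysis of the bases of $E$. We give a proof that uses only elementary facts about polyhedra. Proximity follows by keeping one block of each type, finding a circuit of the resulting small matrix, and copying it to the other blocks. One grid search then solves both the continuous relaxation and the mixed problem near its optimum. We also derive the accompanying hardness results from a one-row gadget.

## 1 Introduction

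A *2-stage stochastic mixed-integer linear program* has variables $\mathbf x=(\mathbf x^0,\mathbf x^1,\dots,\mathbf x^n)\in\mathbb R^r\times(\mathbb R^s)^n$ and reads

$$\min \mathbf w\mathbf x:\quad B_i\mathbf x^0+A_i\mathbf x^i=\mathbf b^i\ \ (i=1,\dots,n),\quad \mathbf l\le\mathbf x\le\mathbf u,\quad x_j\in\mathbb Z\ \ (j\in J).\tag{MILP}$$

Here $B_i\in\mathbb Z^{t\times r}$, $A_i\in\mathbb Z^{t\times s}$, and $J$ is any set of coordinates. The vectors $\mathbf w,\mathbf b,\mathbf l,\mathbf u$ have arbitrary real entries. We write $E$ for the whole constraint matrix.

With parameters $r$, $s$ and $\|E\|_\infty$, the problem is fixed-parameter tractable if all variables are integer [AH07, KLO18, Kle19, CEP+21]. The same holds if $\mathbf b,\mathbf l,\mathbf u$ are integral [BKO21]. Brand, Koutecký, Lassota and Ordyniak [BKLO21] proved that the general problem is W[1]-hard. Their main algorithmic result is that it can still be solved in time $g(r,s,\|E\|_\infty)\,n^r$.

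Theirs is the only earlier proof of this result that we know of. It has four steps.

1. Mixed kernel vectors of one block are decomposed using the Steinitz lemma and a packing lemma derived from [PWW20].
2. The decompositions are aligned across blocks by the strengthened Klein lemma of [CEP+21], which yields proximity.
3. An integer optimum is found by an algorithm for 2-stage integer programs.
4. Nearby candidates for $\mathbf x^0$ are enumerated by classifying the invertible submatrices of $E$. Each is evaluated with an algorithm for mixed programs with few rows.

### 1.1 Our Contributions

#### The algorithm

We prove Theorem 2 of [BKLO21] without any of these tools.

**Theorem 1.** *There is a computable $g=g(r,s,\|E\|_\infty)$ such that (MILP) can be solved with $g\cdot n^r$ arithmetic operations, in addition to sorting at most $g$ lists of at most $g\cdot n$ numbers.*

As in [BKLO21], the function $g$ is double-exponential.

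**Remark 1.** For $r\ge2$, merge sort fits within the bound, so the total time is $g\cdot n^r$. For $r=1$, the bound $g\cdot n$ depends on the machine model, which [BKLO21] leaves open.

- It holds for rational data on a unit-cost RAM with shifts. One clears denominators with linearly many multiplications, and a RAM with addition, subtraction and shifts sorts integers in linear time [KR84].
- With comparison sorting, the time is $g\cdot n\log n$. In the algebraic computation tree model, no algorithm avoids this logarithm (Proposition 3).

The proof has two parts. A one-paragraph argument (Lemma 1) and a standard exchange replace steps 1 and 2. They show that some mixed optimum is close to any given optimum of the continuous relaxation.

A grid search replaces steps 3 and 4. It solves every instance whose integer variables have short ranges. The relaxation is such an instance, since it has no integer variables. We therefore run the search twice and need no LP or IP solver.

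The search spends amortized constant time per candidate. Solving all blocks anew for each candidate, as a direct implementation of step 4 does, would cost another factor of $n$.

#### Hardness

Independently of the algorithm, we give short proofs of Theorems 1 and 3 of [BKLO21], with smaller blocks.

**Theorem 2.** *For mixed-integer linear programs with fractional bounds and $\|E\|_\infty=1$, deciding feasibility is*

*(a) NP-hard for $n$-fold matrices with one linking row and $1\times3$ diagonal blocks;*

*(b) W[1]-hard parameterized by $r$ for 2-stage stochastic matrices with $1\times2$ diagonal blocks.*

*Both statements also hold for separable convex mixed-integer minimization with integral bounds and right-hand sides.*

#### Origins of the ideas

The plan of proving proximity and then listing about $n^r$ global parts is from [BKLO21]. The circuit decomposition and the exchange in Lemma 2 are those of Cook et al. [CGST86]; see [PWW20] for the mixed setting.

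Lemma 1 plays the role of the bounds in [Kle19, CEP+21]. Grouping identical blocks or columns is a common device, used for instance in [GO18, Lig26]. We have not seen it combined with a threshold so that a single circuit can be copied.

Projecting onto the global variables goes back to Benders [Ben62], and describing a value function by active sets is standard. The closest recent use is by Del Pia [Del26]. He treats continuous blocks with quadratic objectives and selects the best piece of each block by sign tests, as we do.

### 1.2 Organization

Sect. 2 fixes notation. Sect. 3 proves proximity, and Sect. 4 completes the proof of Theorem 1. The lower bounds are in Sect. 5.

## 2 Preliminaries

Let $r,s\ge1$ and $\Delta:=\max\{1,\|E\|_\infty\}$, where $\|E\|_\infty$ is the largest absolute value of an entry. As in [BKLO21], the bounds are finite and the rows of $E$ are linearly independent. Of the latter assumption we use only the consequence $t\le r+s$.

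Arithmetic, comparisons and rounding have unit cost. The notation $O(\cdot)$ hides computable factors depending only on $r,s,\Delta$. The *relaxation* of (MILP) is obtained by setting $J=\emptyset$. An *$n$-fold* matrix is the transpose of a 2-stage stochastic one.

We write $\mathbf h\sqsubseteq\mathbf v$ if $h_jv_j\ge0$ and $|h_j|\le|v_j|$ for all $j$. Kernels are taken over $\mathbb R$. We need one standard fact.

**Proposition 1** (see [CGST86]). *Let $M$ be an integer matrix with at most $N$ columns and $\|M\|_\infty\le\Delta$. Every $\mathbf v\in\ker M$ is a sum of at most $N$ terms $\lambda\mathbf c\sqsubseteq\mathbf v$, where $\lambda>0$ and $\mathbf c\in\ker M$ is a non-zero integer vector with $\|\mathbf c\|_\infty\le(N\Delta)^N$.*

*Proof.* Intersect $\ker M$ with a closed orthant containing $\mathbf v$. This is a pointed cone, so by Carathéodory's theorem $\mathbf v$ is a sum of at most $N$ vectors on its extreme rays. They lie in one orthant, so each is $\sqsubseteq\mathbf v$. By Cramer's rule, each extreme ray has an integer generator with entries of absolute value at most $N!\,\Delta^N$. ∎

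## 3 Proximity for the 2-Stage Stochastic Case

Define, in this order,

$$p:=3^s(2\Delta+1)^{(r+s)^2},\qquad N:=r+sp,\qquad K:=(N\Delta)^N,\qquad \rho:=NK^2 .$$

**Lemma 1 (Copying Lemma).** *If $\mathbf v\in\ker E$ and $\|\mathbf v\|_\infty\ge\rho$, then there is a non-zero integer vector $\mathbf h\in\ker E$ with $\mathbf h\sqsubseteq\mathbf v$ and $\|\mathbf h\|_\infty\le K$.*

*Proof.* Label an entry of $\mathbf v$ by $+$ if it is at least $K$, by $-$ if it is at most $-K$, and by $0$ otherwise. The *type* of block $i\ge1$ consists of the matrix $(B_i\ A_i)$ and the $s$ labels of $\mathbf v^i$. There are at most $p$ types. From each type that occurs, choose a representative block with largest $\|\mathbf v^i\|_\infty$, and let $\sigma(i)$ be the representative of block $i$.

Restrict $E$ and $\mathbf v$ to the global columns and the representative blocks. We obtain a matrix $E'$ with at most $N$ columns and a vector $\mathbf v'\in\ker E'$ with $\|\mathbf v'\|_\infty=\|\mathbf v\|_\infty\ge NK^2$. Proposition 1 writes $\mathbf v'$ as a sum of at most $N$ terms $\lambda\mathbf c$ with $\|\mathbf c\|_\infty\le K$, so one term has $\lambda\ge K$. For this term, $\mathbf c$ is integral and $\lambda\mathbf c\sqsubseteq\mathbf v'$. Hence $\mathbf c$ is positive only at labels $+$ and negative only at labels $-$.

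Now copy $\mathbf c$: put $\mathbf h^0:=\mathbf c^0$ and $\mathbf h^i:=\mathbf c^{\sigma(i)}$. Then $\mathbf h$ is integral and non-zero, and $\|\mathbf h\|_\infty\le K$. Blocks of one type have the same matrix, so $E\mathbf h=\mathbf 0$. They also have the same labels, so $h_j>0$ implies $v_j\ge K$, and $h_j<0$ implies $v_j\le-K$. Thus $\mathbf h\sqsubseteq\mathbf v$. ∎

**Lemma 2 (Proximity).** *Let $\bar{\mathbf x}$ be an optimum of the relaxation. If (MILP) is feasible, then it has an optimum $\mathbf x$ with $\|\bar{\mathbf x}-\mathbf x\|_\infty<\rho$.*

*Proof.* The optima of (MILP) form a non-empty compact set. Let $\mathbf x$ be one closest to $\bar{\mathbf x}$ in the $1$-norm, and suppose that $\|\bar{\mathbf x}-\mathbf x\|_\infty\ge\rho$. Lemma 1 gives a non-zero integer $\mathbf h\in\ker E$ with $\mathbf h\sqsubseteq\bar{\mathbf x}-\mathbf x$.

Both $\bar{\mathbf x}-\mathbf h$ and $\mathbf x+\mathbf h$ satisfy the equations and lie coordinatewise between $\mathbf x$ and $\bar{\mathbf x}$. So $\bar{\mathbf x}-\mathbf h$ is feasible for the relaxation, which forces $\mathbf w\mathbf h\le0$. Then $\mathbf x+\mathbf h$ is an optimum of (MILP) strictly closer to $\bar{\mathbf x}$, a contradiction. ∎

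**Remark 2.** If $\mathbf v$ belongs to the mixed Graver basis of $E$, then no non-zero integer kernel vector $\mathbf h\ne\mathbf v$ satisfies $\mathbf h\sqsubseteq\mathbf v$. Since $K<\rho$, Lemma 1 gives $\|\mathbf v\|_\infty<\rho$. This recovers the norm bound in Theorem 6 of [BKLO21].

## 4 An Algorithm for Fixed Block Dimensions

Call an instance *narrow* if $u_j-l_j\le2\rho$ for all $j\in J$. Continuous variables may have long ranges.

**Proposition 2.** *For a narrow instance, one can find an optimum or detect infeasibility with $O(n^r)$ operations and $O(1)$ sorts of $O(n)$ numbers.*

Fix a narrow instance. We write $\mathbf y\in\mathbb R^r$ for a value of $\mathbf x^0$, and $\mathbf z\in\mathbb R^s$ for a value of $\mathbf x^i$.

### 4.1 A Grid of Candidates

Let $F_i$ be the set of pairs $(\mathbf y,\mathbf z)$ that satisfy $B_i\mathbf y+A_i\mathbf z=\mathbf b^i$ together with the bounds and integrality conditions on $\mathbf x^0$ and $\mathbf x^i$. With $\min\emptyset=\infty$, put

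$$\varphi_i(\mathbf y):=\min\{\tfrac1n\mathbf w^0\mathbf y+\mathbf w^i\mathbf z : (\mathbf y,\mathbf z)\in F_i\},\qquad \Phi:=\varphi_1+\dots+\varphi_n .$$

Our task is to minimize $\Phi$. A *piece* of block $i$ is specified by two choices.

1. Fix each integer variable of $\mathbf x^0$ and $\mathbf x^i$ to an integer in its range, by setting both of its bounds to that integer. This leaves a polytope $P\subseteq F_i$. We describe it by the bounds and by two inequalities for each equation.
2. Select $s$ of these inequalities whose $\mathbf z$-parts are linearly independent. Solving them as equations gives an affine map $\mathbf z=\pi(\mathbf y)$.

The piece has *domain* $D:=\{\mathbf y:(\mathbf y,\pi(\mathbf y))\in P\}$ and affine *cost* $c(\mathbf y):=\frac1n\mathbf w^0\mathbf y+\mathbf w^i\pi(\mathbf y)$. Since the instance is narrow, each block has $O(1)$ pieces, and they can be listed in time $O(1)$. Moreover,

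$$\varphi_i(\mathbf y)=\min\{c(\mathbf y): (D,c)\text{ is a piece of block } i \text{ and } \mathbf y\in D\}.\tag{1}$$

Indeed, "$\le$" holds because $P\subseteq F_i$. For "$\ge$", note that the polytopes $P$ cover $F_i$. A finite value $\varphi_i(\mathbf y)$ is therefore attained at a vertex of some polytope $\{\mathbf z:(\mathbf y,\mathbf z)\in P\}$, and every such vertex has the form $\pi(\mathbf y)$.

Substituting $\pi$ into the inequalities of $P$ describes $D$ by $O(1)$ inequalities $\mathbf a\mathbf y\le\beta$. Over all pieces of all blocks, let $\mathcal A$ be the set of normals $\mathbf a$, and let $T$ be the set of right-hand sides $\beta$.

A normal depends only on $(B_i\ A_i)$ and on the indices of the inequalities involved. It does not depend on $\mathbf b,\mathbf l,\mathbf u$ or on the chosen integers. Hence

$$|\mathcal A|=O(1)\qquad\text{and}\qquad|T|=O(n).$$

**Lemma 3.** *If the instance is feasible, then $\Phi$ has a minimizer in the grid $C^{-1}T^r$ for some invertible $r\times r$ matrix $C$ with rows in $\mathcal A$.*

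*Proof.* Let $\mathbf y^*$ be the global part of an optimum. For each block, choose a piece $(D_i,c_i)$ attaining (1) at $\mathbf y^*$. The affine function $\sum_ic_i$ attains its minimum over the non-empty polytope $\bigcap_iD_i$ at a vertex $\mathbf y$. By (1),

$$\Phi(\mathbf y)\le\sum_ic_i(\mathbf y)\le\sum_ic_i(\mathbf y^*)=\Phi(\mathbf y^*).$$

At the vertex $\mathbf y$, some $r$ inequalities with linearly independent normals are tight. Taking these normals as the rows of $C$ gives $C\mathbf y\in T^r$. ∎

### 4.2 Evaluating the Grid

Evaluating (1) for every block at every grid point already gives time $O(n^{r+1})$. Prefix sums save the remaining factor of $n$.

**Lemma 4.** *Given $C$, all values of $\Phi$ on $C^{-1}T^r$ can be computed with $O(n^r)$ operations and at most two sorts of $O(n)$ numbers.*

*Proof.* Sort $T$, and use the coordinates $\boldsymbol\tau=C\mathbf y$. The *tests* of a block are the inequalities describing the domains of its pieces, together with the inequalities $c\le c'$ for all ordered pairs of its pieces. These are $O(1)$ affine inequalities. By (1), their outcomes at a point either show that $\varphi_i=\infty$ there or identify a piece attaining $\varphi_i$.

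Split $T^r$ into $O(n^{r-1})$ *lines* by fixing $\tau_1,\dots,\tau_{r-1}$. On a line, each test is constant or compares $\tau_r$ with a threshold.

*Locating the thresholds.* We first find the position in $T$ of every threshold on every line, recording ties. If $r=1$, we sort the $O(n)$ thresholds together with $T$.

If $r\ge2$, fix $\tau_1,\dots,\tau_{r-2}$ and a test that involves $\tau_r$. Its threshold is an affine function of $\tau_{r-1}$, so the thresholds form a monotone sequence as $\tau_{r-1}$ runs through $T$. One merge with $T$ locates them all in time $O(n)$. There are $O(n^{r-2})$ choices of coordinates and $O(n)$ tests, so the total is $O(n^r)$.

*Summing along a line.* The tests of block $i$ cut the line into $O(1)$ runs of consecutive points with constant outcomes. On each run, $\varphi_i$ is either an affine function $\alpha\tau_r+\gamma$ or $\infty$. Encode these two cases by the triples $(\alpha,\gamma,0)$ and $(0,0,1)$.

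Take a zero array with one cell per point of the line and one extra cell. For every run of every block, add its triple at the first point of the run and subtract it just after the last. The prefix sum $(\alpha,\gamma,k)$ at a point is then the sum of the $n$ triples valid there. So $\Phi=\infty$ at that point if $k>0$, and $\Phi=\alpha\tau_r+\gamma$ otherwise. This takes time $O(n)$ per line. ∎

*Proof of Proposition 2.* Apply Lemma 4 to each of the $O(1)$ matrices $C$. By Lemma 3, if all values are $\infty$, then the instance is infeasible. Otherwise a best grid point $\mathbf y$ minimizes $\Phi$. Set $\mathbf x^0:=\mathbf y$, and for each block set $\mathbf x^i:=\pi(\mathbf y)$ for a piece attaining (1). ∎

### 4.3 The Algorithm

**Theorem 1 (restated).** *(MILP) can be solved with $O(n^r)$ operations and $O(1)$ sorts of $O(n)$ numbers.*

*Proof.* The relaxation has no integer variables, so it is narrow and Proposition 2 solves it. If it is infeasible, then so is (MILP).

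Otherwise, let $\bar{\mathbf x}$ be the optimum found. Intersect the range of each variable $x_j$ of (MILP) with $[\bar x_j-\rho,\bar x_j+\rho]$. By Lemma 2, this preserves feasibility and the optimal value. The new instance is narrow, so a second application of Proposition 2 solves it. ∎

All hidden factors are at most $\rho^{\operatorname{poly}(r,s)}$, so one may take $g=2^{(2\Delta+1)^{c(r+s)^2}}$ for an absolute constant $c$.

## 5 Hardness of MILPs with Fractional Bounds

Let $z\in[0,1]$ be a variable and let $0\le\alpha<\beta\le1$. To *exclude* the interval $(\alpha,\beta)$ for $z$, add two new variables $m,y$ subject to

$$z-m-y=0,\qquad m\in\{0,1\},\qquad \beta-1\le y\le\alpha .$$

This system is solvable exactly if $z\in[\beta-1,\alpha]\cup[\beta,\alpha+1]$, that is, exactly if $z\notin(\alpha,\beta)$. Up to signs, the same row appears in the Graver norm lower bound of [BKLO21].

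*Proof of Theorem 2.* Subset Sum is NP-hard. It is W[1]-hard parameterized by $k$ when the numbers are distinct and exactly $k$ of them must be chosen [DF95]. After discarding numbers above the target and scaling, we may assume that the target is $1$ and that $a_1,\dots,a_n\in(0,1]$.

(a) Take continuous variables $z_i\in[0,a_i]$ and exclude $(0,a_i)$ for $z_i$, so that $z_i\in\{0,a_i\}$. Add the linking row $\sum_iz_i=1$. This $n$-fold system is feasible exactly if some subset sums to $1$.

(b) Let $a_1<\dots<a_n$ with $n\ge2$, and let $\delta:=\min_i(a_{i+1}-a_i)$. Take continuous global variables $z_1,\dots,z_k\in[a_1,a_n]$. Excluding every $(a_i,a_{i+1})$ for every $z_j$ forces $z_j\in\{a_1,\dots,a_n\}$. For $j<k$, add the row $z_{j+1}-z_j-d_j=0$ with a new variable $d_j\in[\delta,1]$. Finally, add $\sum_jz_j=1$.

The system is feasible exactly if $k$ distinct numbers sum to $1$. Each row is its own block with at most two local variables. After padding with variables fixed to zero, we have $r=k$, $s=2$ and $t=1$.

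For the convex versions, note that both systems have integral right-hand sides. As in [BKLO21], round the bounds outward and minimize the separable convex function $\sum_j\operatorname{dist}(x_j,[l_j,u_j])$. The value $0$ is attained exactly if the original system is feasible. ∎

The same gadget justifies the last claim of Remark 1.

**Proposition 3.** *An algebraic computation tree deciding feasibility of (MILP) needs depth $\Omega(n\log n)$, even for $r=1$, $s=2$ and $\|E\|_\infty=1$.*

*Proof.* Let $\lambda:=1/(n+1)$. Given $\boldsymbol\alpha\in[0,n\lambda]^n$, take one global variable $z\in[\lambda,n\lambda]$ and exclude the $n$ intervals $(\alpha_i,\alpha_i+\lambda)$. Let $W$ be the set of $\boldsymbol\alpha$ for which this system is infeasible, that is, for which the intervals cover $[\lambda,n\lambda]$.

The set $W$ contains the point with $\alpha_i=i\lambda(1-\frac1{2n})$, and it is invariant under permuting coordinates. Each interval contains at most one of $\lambda,2\lambda,\dots,n\lambda$, so every point of $W$ has pairwise distinct coordinates. Hence $W$ has at least $n!$ connected components.

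By Ben-Or's theorem [BO83], deciding membership in a subset of $\mathbb R^n$ with $\kappa$ connected components requires depth $\Omega(\log\kappa)-O(n)$. ∎

## 6 Takeaways and Open Problems

Both parts of the proof use the fact that only boundedly many block matrices exist. For proximity, this reduces $E$ to a matrix of bounded size. The number of types does not depend on the threshold $K$, so $K$ can be chosen afterwards. For the algorithm, it bounds the number of normals, and the fractional data affect the candidates only through the $O(n)$ numbers in $T$.

Two questions remain. Can the exponent $r$ be lowered for $r\ge2$? Does a similarly short argument work for multi-stage stochastic programs, where a block no longer has boundedly many pieces?
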